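\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\a{\alpha}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\begin{document}
\title{Estimating stable laws at the optimal finite-sample rate over the whole parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ independent observations come from a stable law whose four parameters $\a,\beta,\gamma,\delta$ are unknown. We construct an estimator whose squared Hellinger distance from the true law is at most $C\ln(2/p)/n$ with probability at least $1-p$, for every $n$, every $p\in(0,1)$ and every stable law. The constant $C$, which we do not evaluate, is universal: no lower bound on $\a$ is assumed, and the normal and totally skewed laws are included. The proof rests on two-sided bounds, explicit in $\a,\beta,\gamma$, for the Hellinger distance between any two stable laws. As an application we obtain non-asymptotic confidence intervals for all parameters. For $p\le1/16$ and $n\ge\ln(2/p)$, their lengths are optimal at every point of the parameter space, up to universal factors in the length and the sample size.
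\end{abstract}

\textbf{Keywords}: Stable laws, Hellinger distance, deviation inequalities, confidence intervals.

\textbf{MSC codes}: Stable laws 60E07; Confidence regions 62F25; Robustness 62F35.

\section{Introduction and preliminaries}

Consider independent observations $X_1,\ldots,X_n$ of the stable law $P_\theta$ whose characteristic function is given by
\begin{equation}\label{cf}
\ln\varphi_\theta(u)=-|\gamma u|^\a+i\beta\gamma u\tan\frac{\pi\a}{2}\,\big(|\gamma u|^{\a-1}-1\big)+i\delta u,
\end{equation}
the case $\a=1$ being understood as a limit. Of $\theta=(\a,\beta,\gamma,\delta)$ we know only that it belongs to $\Theta=(0,2]\times[-1,1]\times(0,\infty)\times\R$. Many estimators of $\theta$ are in use, based on the empirical characteristic function \cite{Press,Krutto}, on quantiles \cite{McC} or on the likelihood \cite{DuM,Matsui2}. The asymptotic theory of the maximum likelihood estimator in \cite{DuM,Matsui2} stays away from the boundary of $\Theta$, and for good reasons. The likelihood tends to infinity as $(\a,\delta)\to(0,X_i)$ along suitable paths \cite{DuM}. The Fisher information about $\a$ diverges as $\a\to2$, at a rate found in \cite{NS} for $\beta=0$ and in \cite{Matsui1} for fixed $|\beta|<1$; see also \cite{NS2}. At $|\beta|=1$ one of the two power tails disappears.

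Lember and Krutto \cite{LK} asked for guarantees that hold for a given $n$ and uniformly in the parameters. They posed two questions:
\begin{itemize}
\item How many observations ensure a prescribed precision for $\a$ with probability $1-p$?
\item How short can an exact, that is non-asymptotic, confidence interval for $\a$ be made?
\end{itemize}
They gave sufficient conditions for symmetric laws, assuming that a lower bound $\underline\a>0$ for $\a$ is known. We answer both questions up to universal constants, for all four parameters and without either assumption.

We measure the error by the Hellinger distance $h$, where $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$, and we write $h(\theta,\theta')=h(P_\theta,P_{\theta'})$. The letters $c,C$ denote positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Our main result is the following.

\begin{theorem}\label{main}
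There are a universal constant $C_*$ and, for every $n\geq1$, an estimator $\hat\theta=\hat\theta(X_1,\ldots,X_n)$ such that for all $\theta\in\Theta$ and $p\in(0,1)$
\begin{equation}\label{dev}
P_\theta\Big(h^2(\hat\theta,\theta)>C_*\frac{\ln(2/p)}{n}\Big)\le p .
\end{equation}
More generally, if $X_1,\ldots,X_n$ are independent with arbitrary laws $P_1,\ldots,P_n$, then for every $\theta\in\Theta$, with probability at least $1-p$,
$$h^2(\hat\theta,\theta)\le \frac{C_*}{n}\Big(\ln(2/p)+\sum_{i=1}^nh^2(P_i,P_\theta)\Big).$$
\end{theorem}

Two given laws cannot be told apart with small error probability $p$ when their squared distance is much less than $\ln(2/p)/n$. Thus estimating a completely unknown stable law is, up to a constant, no harder than testing it against one alternative.

To turn \eqref{dev} into bounds for the parameters we need to know the distance. For $0<a\le4$ and $m\ge0$ put
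$$L(a)=\ln\frac{4e}{a},\quad R_\a(m)=\int_0^m(1\wedge t^{-1/\a})\,dt,\quad \Lambda_\a(a)=R_\a(L(a))^\a,\quad v_\a(a)=a\Lambda_\a(a),$$
and let $v_\a(0)=0$. For fixed $\a$ and $a\to0$, the order of $\Lambda_\a(a)$ is $1$ if $\a<1$, $\ln\ln(1/a)$ if $\a=1$, and $(\ln(1/a))^{\a-1}$ if $\a>1$. We describe the location by the \emph{centre}
$$\mu=\delta-\beta\gamma\chi(\a),\qquad \chi(\a)=\begin{cases}\tan(\pi\a/2),&\a\le1/2,\\ 2(2-\a)/3,&\a\ge1/2.\end{cases}$$
For $\a\le1/2$, the law is strictly stable exactly when $\mu=0$. Let $H_\theta(d)$ be the Hellinger distance between $P_\theta$ and its translate by $d$.

\begin{theorem}\label{dist}
For all $\theta,\theta'\in\Theta$ we have $h(\theta,\theta')\asymp1\wedge(D_1+D_2+D_3+D_4)$, where, with $0/0=0$,
\begin{align*}
D_1&=\frac{|\ln(\a'/\a)|}{\sqrt{v_2(2-(\a\wedge\a'))}},& D_2&=\frac{(2-\a)|\beta-\beta'|}{\sqrt{v_\a((2-\a)(1-\beta\beta'))}},\\
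D_3&=\a|\ln(\gamma'/\gamma)|,& D_4&=H_\theta(\mu'-\mu).
\end{align*}
\end{theorem}

The function $H_\theta$ is studied in Subsection \ref{sec:H}. In Section \ref{sec:app} we deduce, for example, that the optimal error for $\a$ is of order $\a/\sqrt n$ when $\a\le1$ and $\ln n/n$ at the normal law. At a totally skewed law with $\a=1$, the optimal error for $\beta$ is of order $\ln\ln n/n$.

Bounds like \eqref{dev} are known for models of finite metric dimension, by the theory of Le Cam and Birg\'e \cite{LeCam,Birge1}. The stable family is not such a model. For any small $\e$ and any $N$, Lemma \ref{shift}(b) gives $N$ translates of one stable law whose mutual distances are all of order $\e$. Methods that avoid metric dimension usually pay a factor $\ln n$. This is so for the general bounds on $\rho$-estimators in VC-subgraph models \cite{BBS}. It is also so for the result of Compton and Valiant \cite{CV} on the location of a \emph{known} unimodal density.

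The main idea of our proof is a dichotomy for translations. If $\a(\gamma/d)^\a$ is bounded away from zero, then dividing $d$ by a constant halves $H_\theta(d)$, so the dimension is finite at such scales. If $\a(\gamma/d)^\a$ is small, the observations pile up at the centre, and the closest pair of observations finds it at the optimal rate. The two ranges overlap, and no logarithm is lost between them.

\paragraph{Preliminaries.} The following facts can be found in \cite{Zol,Sato}. Stable densities are unimodal and jointly continuous in $(x,\theta)$, so that $\theta\mapsto P_\theta$ is continuous for $h$. Let $\gamma=1$, $\delta=0$. The density is positive everywhere unless $\a<1$ and $|\beta|=1$, in which case it is positive for $\beta x>-\tan(\pi\a/2)$. The L\'evy measure is
$$\nu(dy)=\a c_\a(1+\beta\operatorname{sgn}y)|y|^{-1-\a}dy,\qquad c_\a=\frac{\Gamma(\a)}{\pi}\sin\frac{\pi\a}2 .$$
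The function $c_\a/(2-\a)$ is smooth and positive on $[0,2]$. Moreover $2c_\a=1+O(\a)$, and $2c_\a\le1$ for $\a\le1$. If $\a\le1/2$, then $X-\mu$ is distributed as the sum of the points (the jumps) of a Poisson process with intensity $\nu$.

The distance $h$ does not increase when the same map is applied to both variables, or the same independent variable is added to them. Its square is jointly convex and subadditive over products. The total variation distance lies between $h^2$ and $\sqrt2h$. By the Cauchy--Schwarz inequality, for every bounded function $\xi$,
\begin{equation}\label{cs}
|E_P\xi-E_{P'}\xi|\le2h(P,P')\big(E_P|\xi|^2+E_{P'}|\xi|^2\big)^{1/2}.
\end{equation}
If positive densities $f_t$ are continuously differentiable in $t$, Minkowski's inequality gives
\begin{equation}\label{path}
h(f_{t_0},f_{t_1})\le\int_{t_0}^{t_1}\sqrt{I(t)/8}\,dt,\qquad I(t)=\int\frac{\dot f_t^2}{f_t}.
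\end{equation}

Since $R_\a$ is concave and $R_\a(0)=0$, for $0<a\le a'\le4$ we have
\begin{equation}\label{slow}
1\le\frac{\Lambda_\a(a)}{\Lambda_\a(a')}\le\Big(\frac{L(a)}{L(a')}\Big)^2\le\Big(1+\ln\frac{a'}a\Big)^2 .
\end{equation}
Hence $1\le\Lambda_\a\le L^2$, $v_\a(a)\le Cv_\a(a')\le C$, and $\int_a^{a'}v_\a^{-1/2}\asymp(a'-a)/\sqrt{v_\a(a')}$. Note also that $1-\beta\beta'\asymp1-\beta$ when $|\beta|\le\beta'$. It follows that
\begin{equation}\label{AB}
D_1\asymp|A(\a)-A(\a')|,\qquad D_2\asymp|B_\a(\beta)-B_\a(\beta')|,
\end{equation}
where
$$A(\a)=\int_1^\a\frac{dt}{t\sqrt{v_2(2-t)}},\qquad B_\a(\beta)=\int_0^{(2-\a)\beta}\frac{dt}{\sqrt{v_\a(2-\a-|t|)}}.$$
Finally,
\begin{equation}\label{vv}
v_\a(2-\a)\asymp v_2(2-\a).
\end{equation}
Indeed, both sides are of order one for $\a\le3/2$. For $\a\ge3/2$ we have $\Lambda_\a\asymp L^{\a-1}$, and $L(a)^a$ is bounded.

\section{Main results}

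\subsection{Proof of Theorem \ref{dist}}

We first show that
\begin{equation}\label{upper}
h(\theta,\theta')\le C(D_1+D_2+D_3)\qquad\text{whenever }\mu=\mu'.
\end{equation}
The upper bound of the theorem then follows from the triangle inequality. To prove \eqref{upper} we change $\gamma$, then $\beta$, then $\a$. By \eqref{AB} the ranges $\a\le1/2$ and $\a\ge1/2$ can be treated separately. By continuity we may assume that $\a<2$ and $|\beta|<1$ along the way.

\paragraph{Bounding the information when $\a\le1/2$.} Let $\mu=0$ and put
$$\rho=\frac12+\frac{\arctan(\beta\tan\frac{\pi\a}2)}{\pi\a},\qquad \sigma=\gamma\Big(1+\beta^2\tan^2\frac{\pi\a}2\Big)^{1/(2\a)}.$$
By the representation of Chambers, Mallows and Stuck \cite{CMS,Weron}, $X$ is positive with probability $\rho$, and on this event
\begin{equation}\label{cms}
\ln|X|=\ln\sigma+\ell(\a,\rho,W)+\frac{1-\a}{\a}G .
\end{equation}
Here $W$ is uniform on $(0,1)$, $G$ is an independent standard Gumbel variable, and
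\begin{gather*}
\ell(\a,\rho,w)=\ln\sin z_1-\frac1\a\ln\sin z_2+\frac{1-\a}\a\ln\sin z_3,\\
z_1=\pi\rho\a w,\qquad z_2=\pi\rho(1-w),\qquad z_3=z_1+z_2.
\end{gather*}
On the event $X<0$ the same holds with $1-\rho$ in place of $\rho$.

We have $z_j\le\pi\rho(1-w/2)$, so $\pi-z_j\ge c(1-\rho+w)$. As $|z\cot z|\le C/(\pi-z)$ on $(0,\pi)$, this gives $\a|\partial_\rho\ell|\le C\rho^{-1}(1-\rho+w)^{-1}$. Next,
$$\partial_\a\ell=\pi\rho w\cot z_1+\frac1{\a^2}\ln\frac{\sin z_2}{\sin z_3}+\frac{1-\a}{\a}\pi\rho w\cot z_3 .$$
The first and third terms are $O(\a^{-2})$, because $z_3\ge z_1$ and $\pi-z_3\ge cw$. Both $\sin z_2$ and $\sin z_3$ lie between $c\rho w(1-w)$ and $\pi\rho$. Integrating over $w$, we obtain
$$\rho\,\a^2E(\partial_\rho\ell)^2\le\frac{C}{\rho(1-\rho)},\qquad \a^4E(\partial_\a\ell)^2\le C.$$
Suppose that we observe $(\operatorname{sgn}X,W,\ln|X|)$, which determines $X$. Given its first two coordinates, the third belongs to the Gumbel location--scale family, which has finite information, and its scale is of order $1/\a$. Along any smooth path of parameters, the information of the triple is therefore at most
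$$C\Big(\frac{\dot\a^2}{\a^2}+\frac{\dot\rho^2}{\rho(1-\rho)}+\a^2\frac{\dot\sigma^2}{\sigma^2}\Big)\le C\Big(\frac{\dot\a^2}{\a^2}+\frac{\dot\beta^2}{1-\beta^2}+\a^2\frac{\dot\gamma^2}{\gamma^2}\Big).$$
For the last step, note that $\rho$ and $\ln(\sigma/\gamma)$ are smooth in $(\a,\beta)\in[0,1/2]\times[-1,1]$, that $\partial_\beta\rho\asymp1$, and that $\rho=0,1$ at $\beta=-1,1$. Thus $\rho(1-\rho)\asymp1-\beta^2$ and $|\partial_\a\rho|\le C(1-\beta^2)$. In the present range $A'(\a)\asymp1/\a$ and $B_\a'(\beta)\asymp(1-\beta^2)^{-1/2}$, so \eqref{path} gives \eqref{upper}.

\paragraph{Bounding the density when $\a\ge1/2$.} Let $\gamma=1$, $\delta=0$, and put
$$b=(2-\a)\beta,\qquad a_-=2-\a-b,\qquad \kappa_\a=\a c_\a/(2-\a).$$
Then $\nu(dy)=\kappa_\a(2-\a+b\operatorname{sgn}y)|y|^{-1-\a}dy$. We let $(\a,b)$ vary in the triangle $\{1/4\le\a\le2,\ |b|\le2-\a\}$. Since $\ln\varphi(1)$ is real, $\ln\varphi(u)=\int(e^{iuy}-1-iu\sin y)\nu(dy)$ for $\a<2$.

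Let $\nu_1$ be the restriction of $\nu$ to $|y|>1$. For $T\in[1/2,2]$, the density with characteristic function $\varphi^T$ is $f=g*\Pi$, where
$$\Pi=e^{-T\nu_1(\R)}\sum_{j\ge0}\frac{T^j\nu_1^{*j}}{j!},$$
and $g$ is the density with characteristic function $e^{T\psi}$,
$$\psi(u)=-\kappa_\a u^2+\int_{-1}^1\Big(e^{iuy}-1-iu\sin y+\frac{u^2y^2}2\Big)\nu(dy)-iu\int\sin y\,\nu_1(dy).$$
This remains true at $\a=2$. The integrand in the middle term, and each of its $u$-derivatives, is $O((1+|u|)^3|y|^3)$. Hence every derivative of $\psi$ in $(u,\a,b)$ grows at most polynomially in $u$, uniformly on the triangle. Also $|e^{T\psi(u)}|\le Ce^{-|u|^\a/2}$. By Fourier inversion, $g$ and its derivatives of order at most two in $(x,\a,b,T)$ are bounded by $C(1+|x|)^{-5}$.

Put $M(x)=(1+|x|)^{-9/8}$. The density of $\nu_1$ and its first two derivatives in $(\a,b)$ are bounded by $CM$, and $M*M\le CM$. Differentiating the series term by term, we find that
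\begin{equation}\label{env}
\text{$f$ and its derivatives of order at most two in $(x,\a,b,T)$ are $O(M(x))$.}
\end{equation}
From now on $T=1$ unless stated otherwise. If a dot denotes differentiation along a line in the triangle, then
\begin{equation}\label{dot}
\dot f=\dot g*\Pi-\dot\nu_1(\R)f+f*\dot\nu_1 .
\end{equation}
A sum of $j$ jumps is at most $-r$ only if one of them is at most $-r/j$. Summing over $j$ gives $\Pi(-\infty,-r]\le Ca_-r^{-\a}$, and similarly $\Pi[r,\infty)\le Cr^{-\a}$. Consequently, for $r>0$,
\begin{equation}\label{tails}
\int_{-\infty}^{-r}(f+|\dot g|*\Pi)\le C(r^{-4}+a_-r^{-\a}),\qquad \int_{|x|>r}(f+|\dot g|*\Pi)\le Cr^{-\a}.
\end{equation}
Let $F$ be the distribution function. The next lemma says that a power tail of small weight $a$ becomes visible at distance $R_\a(L(a))$. Related tail bounds for symmetric and totally skewed laws are proved in \cite{BLM}.

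\begin{lemma}\label{tail}
There are universal $C_1\ge8$ and $a_0\in(0,1/2]$ such that the following hold for $\a\ge1/2$.
\begin{enumerate}
\item[(a)] If $a\in(0,4]$, $a_-\le a$ and $r\ge C_1R_\a(L(a))$, then $F(-r)\le Car^{-\a}$.
\item[(b)] If $\a\ge9/10$ and $m\ge1$ is an integer, then $f(x)\ge c^m$ for $|x|\le cR_\a(m)$.
\item[(c)] If $a_-\le a_0$ and $r\ge C_1$, then $\partial_bF(-r)\le-cr^{-\a}$. If in addition $b=0$, then $\partial_\a F(-r)\le-cr^{-\a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity we may assume $\a<2$. Write $L=L(a)$, $R=R_\a(L)$ and $\lambda=L\wedge L^{1/\a}$. Then $\lambda\ge1$ and $\lambda^\a\le L\le\lambda R$. If $S$ has density $g$, then
$$\ln Ee^{-\lambda S}=\int_{-1}^1(e^{-\lambda y}-1+\lambda y)\nu(dy)+O(\lambda).$$
The range $|y|\le1/\lambda$ contributes at most $C\lambda^\a$. The range $y>1/\lambda$ contributes at most $C\lambda\int_{1/\lambda}^1y^{-\a}dy\le C\lambda R$. The range $y<-1/\lambda$ contributes at most $Ca\int_{1/\lambda}^1e^{\lambda y}y^{-3}dy\le Cae^\lambda\le C$. So for $C_1$ large,
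$$P(S\le-r/2)\le e^{C\lambda R-\lambda r/2}\le e^{-\lambda r/4}\le e^{-L-r/8}\le Car^{-\a}.$$
It remains to add $\Pi(-\infty,-r/2]\le Car^{-\a}$.

(b) By reflection and unimodality, it is enough to find one point $x\le-cR_\a(m)$ with $f(x)\ge c^m$. By compactness $f\ge c$ on $[-3,3]$. Hence $f^{*m}(my)\ge c^m$ for $|y|\le2$. To see this, restrict the convolution integral to summands within $1$ of $y$ whose $j$th partial sum stays within $1$ of $jy$ for all $j$; this set has volume at least one. By \eqref{cf}, $X$ has the law of $m^{-1/\a}(X_1+\dots+X_m)-\beta z$, where
$$z=(1-q)\tan\frac{\pi\a}2=\Big(\frac1\a-1\Big)\tan\frac{\pi\a}2\,\big(R_\a(m)-1\big),\qquad q=m^{1-1/\a}.$$
Therefore $f(qy-\beta z)\ge c^m$ for $|y|\le2$.

If $\a\ge3/2$, then $|z|\le q$ and $R_\a(m)\le3q$, and we take $y=-2$. If $\a\le3/2$ and $\beta\ge1/2$, then $\beta z\ge c(R_\a(m)-1)$, and we take $x=-(1\vee\beta z)$. If $\a\le3/2$ and $\beta\le1/2$, then $a_-\ge1/4$. In this case $f\ge c\,g*\nu_1$ gives $f(-m-C)\ge cm^{-3}$, which suffices because $R_\a(m)\le m$.

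(c) In both cases $\dot\nu_1(-\infty,-x]\le-cx^{-\a}$ for $x\ge1$. For the derivative in $\a$ this holds because the left side is $(c_\a'-c_\a\ln x)x^{-\a}$, where $c_2'=-1/2$ and $2-\a\le a_0$. Integrate \eqref{dot} over $(-\infty,-r]$. The last term gives $E\dot\nu_1(-\infty,-r-X]$. The variable under this expectation is at most $-c(r+X)^{-\a}$ when $X\ge-r/2$, and it is bounded otherwise. Together with \eqref{tails}, this gives
$$\dot F(-r)\le-cr^{-\a}P(|X|\le r/2)+C(r^{-4}+a_-r^{-\a}).$$
Take $C_1$ large and $a_0$ small.
\end{proof}

\paragraph{Bounding the information when $\a\ge1/2$.} We use a form of Glaeser's inequality \cite{Glaeser}. Let $\phi\ge0$ and $|\phi''|\le M_0$ on $[-s,s]$. Taylor's formula gives $|\phi'(0)|\le\phi(0)/t+tM_0/2$ for $0<t\le s$. Taking $t=s\wedge\sqrt{2\phi(0)/M_0}$, we get $\phi'(0)^2/\phi(0)\le2M_0+2|\phi'(0)|/s$. So if a parameter can be moved by $s$ in both directions within the range of \eqref{env}, its information satisfies, for every $r\ge0$,
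\begin{equation}\label{gl}
I\le\int_{|x|\le r}\frac{\dot f^2}f+C+\frac2s\int_{|x|>r}|\dot f| .
\end{equation}
With $r=0$, this shows that the informations for translation and for $T\in[3/4,5/4]$ are bounded. In particular,
\begin{equation}\label{lip}
H_\theta(d)\le C|d|/\gamma\qquad\text{for }\a\ge1/2.
\end{equation}
The law with scale $\gamma$ and $\delta=0$ is the law with $T=\gamma^\a$, translated by $\beta(\gamma^\a-\gamma)\tan(\pi\a/2)$. For $\gamma$ near $1$ this translation is $O(|\ln\gamma|)$. Thus a small change of scale at a fixed centre moves the law by at most $CD_3$. By the triangle inequality, so does any change of scale.

Next we move either $b$ at fixed $\a$, with $s=2-\a-|b|$, or $\a$ at fixed $\beta$, with $s=(2-\a)/6$. We claim that in both cases
\begin{equation}\label{info}
I\le C/v_\a(s).
\end{equation}
If $\a<9/10$, then $\Lambda_\a\le C$, and \eqref{gl} with $r=0$ is enough. Otherwise apply Lemma \ref{tail}(b) with $m=\lceil\eta L(s)\rceil$, where $\eta$ is a small universal constant. We obtain $r$ such that $cR_\a(L(s))\le r\le CL(s)$ and $f\ge c\sqrt s$ on $[-r,r]$. The total variation of $\dot\nu_1$ on $|y|>r/2$ is at most $Cr^{-\a}$. For the derivative in $\a$ this uses $(2-\a)\ln L(s)\le C$. By \eqref{env}, \eqref{dot}, \eqref{tails} and \eqref{gl},
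$$I\le Cs^{-1/2}+C+Cs^{-1}r^{-\a}\le C/v_\a(s),$$
as claimed.

Integrate \eqref{info} by means of \eqref{path}, \eqref{AB} and \eqref{vv}. At fixed $\delta$, a change of $\beta$ moves the law by at most $CD_2$, and a change of $\a$ by at most $CD_1$. Keeping $\mu$ fixed instead requires an extra translation by $\frac23\gamma|b-b'|$. By \eqref{lip} and the boundedness of $v_\a$, its effect is again at most $CD_2$ or $CD_1$. This proves \eqref{upper}.

\paragraph{Bounding the distance from below.} Write $h=h(\theta,\theta')$. We may assume that $\gamma=1$ and that $h$ is smaller than a suitable universal constant. It suffices to prove $D_1+D_2+D_3\le Ch$, because \eqref{upper} and the triangle inequality then give $D_4\le Ch$.

\emph{Step 1: scale.} On $[0,1]$ we have $|\varphi_\theta|\ge e^{-1}$, and $|\varphi_\theta-\varphi_{\theta'}|\le Ch$ by \eqref{cs}. Both logarithms are continuous and vanish at zero, so
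\begin{equation}\label{logs}
|\ln\varphi_\theta(u)-\ln\varphi_{\theta'}(u)|\le Ch,\qquad0\le u\le1 .
\end{equation}
As in the two-point method \cite{Press,Krutto,LK}, we compare the real parts at two fixed levels, namely at $u=1$ and $u=e^{-1/\a}$. This gives $(\gamma')^{\a'}=1+O(h)$ and $(\gamma')^{\a'}e^{-\a'/\a}=e^{-1}+O(h)$. Hence
\begin{equation}\label{rough}
|\ln(\a'/\a)|+D_3\le Ch .
\end{equation}
By \eqref{upper}, replacing $\gamma'$ by $1$ at a fixed centre keeps the distance below $Ch$. We do so.

\emph{Step 2: stability parameter.} Suppose for this step that $\a<\a'$, and put $a=2-\a$. If $a>a_0$, then $D_1\le Ch$ by \eqref{rough}. Let $a\le a_0$. The difference of two independent observations is symmetric stable, with scale $2^{1/\a}$ or $2^{1/\a'}$. By \eqref{rough} and \eqref{upper}, the standard symmetric laws with indices $\a$ and $\a'$ are therefore within $Ch$ of each other.

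Take $r=C_1R_2(L(a))$, so that $r^a\le C$. By Lemma \ref{tail}(a), both symmetric laws give mass at most $Car^{-2}$ to $(-\infty,-r]$. By Lemma \ref{tail}(c), these masses differ by at least $c(\a'-\a)r^{-2}$. Now \eqref{cs} gives $(\a'-\a)/\sqrt{ar^2}\le Ch$, that is, $D_1\le Ch$. By \eqref{upper} we may now also replace $\a'$ by $\a$.

\emph{Step 3: skewness.} The imaginary parts of \eqref{logs} at $u=1$ and $u=1/2$ give
\begin{equation}\label{imag}
|\delta-\delta'|+\a(2-\a)|\beta-\beta'|\le Ch,\qquad\text{and hence}\quad|\mu-\mu'|\le Ch.
\end{equation}
After reflecting and interchanging the laws if necessary, we have $|\beta|\le\beta'$.

Let $1/2\le\a<2$ and $a=(2-\a)(1-\beta)>0$. If $a>a_0$, then $D_2\le Ch$ by \eqref{imag}. Otherwise use \eqref{imag} and \eqref{lip} to reduce to $\delta=\delta'=0$, and take $r=C_1R_\a(L(a))$. By Lemma \ref{tail}, both masses of $(-\infty,-r]$ are at most $Car^{-\a}$, and they differ by at least $c(2-\a)(\beta'-\beta)r^{-\a}$. Again \eqref{cs} gives $D_2\le Ch$.

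Let $\a<1/2$ and $a=1-\beta$. We may assume $\mu=0$ and $|\mu'|\le1/2$. The two laws are those of $Y-Z$ and $Y+Z+\mu'$. Here $Y$ is the sum of jumps with intensity $\nu\wedge\nu'$, and $Z$ is an independent sum of positive jumps whose L\'evy measure has tail $c_\a(\beta'-\beta)x^{-\a}$. Clearly $P(Z\ge3)\ge c(\beta'-\beta)$. With probability at least $e^{-2}$, no jump of $Y$ exceeds $1/4$ in modulus. The moduli of the smaller jumps have a sum with mean at most $1/2$. Thus $P(|Y|\le1)\ge e^{-2}/2$. For the nonincreasing function $\xi(x)=1\wedge(-1-x)_+$ we obtain
$$E\xi(Y-Z)-E\xi(Y+Z)\ge P(|Y|\le1)P(Z\ge3)\ge c(\beta'-\beta).$$
On the other hand, $P(Y\pm Z\le-1/2)\le2\int_{y<0}(1\wedge|y|)\nu(dy)\le Ca$. So $E\xi^2\le Ca$ under both laws, and
$$|E\xi(Y+Z+\mu')-E\xi(Y+Z)|\le Ca|\mu'|\le Cah.$$
By \eqref{cs}, $\beta'-\beta\le Ch\sqrt a$, that is, $D_2\le Ch$. Theorem \ref{dist} is proved.\qed

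\subsection{Bounding $H_\theta$}\label{sec:H}

The function $H=H_\theta$ is even and continuous. It is nondecreasing on $[0,\infty)$, because for $0<\lambda<1$ a stable variable $X$ has the law of $\lambda X$ plus an independent variable.

Let $\a\le1/2$, $\gamma=1$, $\mu=0$, and let $Q(s)=\sup_xP(x\le X\le x+s)$. Fix $d>0$ and put $\tau=\nu(|y|>d)=2c_\a d^{-\a}$. If $\a\tau<1$, then for all $\lambda>0$
\begin{equation}\label{conc}
P(|X|\le d)\ge(1-2\a\tau)e^{-\tau},\qquad Q(\lambda d)\vee H^2(\lambda d)\le\frac{\lambda^{\a\tau}e^{-\tau}}{1-\a\tau}.
\end{equation}
For the first bound, no jump exceeds $d$ in modulus with probability $e^{-\tau}$, and the moduli of the smaller jumps have a sum with mean $d\a\tau/(1-\a)$. Now apply Markov's inequality.

For the second bound we use Khinchine's representation of a monotone density. The jumps can be written as $U_iz_i$, where the $z_i$ form a Poisson process with intensity $(1+\a)\nu$ and the $U_i$ are independent and uniform on $(0,1)$. Let $Z=\max_i|z_i|$. Given everything except the corresponding $U_i$, the variable $X$ is uniform on an interval of length $Z$. Hence both $Q(\lambda d)$ and $H^2(\lambda d)$ are at most
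$$E\Big(1\wedge\frac{\lambda d}Z\Big)=\int_0^1P(Z<\lambda d/w)\,dw\le\int_0^1e^{-\tau(w/\lambda)^\a}dw .$$
It remains to use $(w/\lambda)^\a\ge1+\a\ln(w/\lambda)$.

\begin{lemma}\label{shift}
Let $\theta\in\Theta$, $d>0$ and $t=(\gamma/d)^\a$.
\begin{enumerate}
\item[(a)] If $\a\ge1/2$, then $H(d)\asymp1\wedge(d/\gamma)$.
\item[(b)] There is a universal $c_0>0$ such that $H^2(d)\asymp e^{-t}$ whenever $\a\le1/2$ and $\a t\le c_0$.
\item[(c)] For every $K\ge1$ there is an integer $J$, depending only on $K$, such that $H(d/J)\le H(d)/2$ whenever $\a t\ge1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=1$, $\mu=0$. Part (a) follows from \eqref{lip}, and from \eqref{cs} with $\xi(x)=e^{iux}$, $u=1\wedge d^{-1}$.

(b) We have $\tau=t+O(\a t)$, so the upper bound is contained in \eqref{conc}. By \eqref{conc} again, the interval $[-d/2,d/2]$ has mass at least $(1-C\a\tau)e^{-\tau}$, while $Q(2d)\le(1+C\a\tau)e^{-\tau}$. The translated law therefore gives this interval mass at most $C\a\tau e^{-\tau}$. Apply \eqref{cs} to its indicator.

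(c) If $\a\ge1/2$, then $d\le4K^2$, and (a) applies. Let $\a\le1/2$. Let $X$ have law $P_\theta$, and let $U$ be independent and uniform on $[0,d]$. The laws of $X+U$ and $X+U+d/8$ are mixtures with a common component of weight $7/8$. Their other components are the laws of $X+U/8$ and $X+U/8+d$. By convexity, their squared distance is at most $H^2(d)/8$.

On each interval between consecutive multiples of $d$, replace the density of $\nu$ by its infimum. This gives a finite measure $\tilde\nu\le\nu$ of total mass at least $\tau\ge ct$. A jump drawn from $\tilde\nu$ is distributed as $U$ plus an independent multiple of $d$.

Let $Y$ be independent of $X$ and equal to the sum of jumps with intensity $s\a\nu$, where $s=CK$. With probability at least $1-e^{-s\a\tau}\ge7/8$, one of these jumps comes from the part $s\a\tilde\nu$. On this event, $Y$ is distributed as $U$ plus an independent variable. By convexity, the squared distance between the laws of $X+Y$ and $X+Y+d/8$ is thus at most
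$$\tfrac18H^2(d/8)+\tfrac18H^2(d)\le\tfrac14H^2(d).$$
But $X+Y$ has the law of $(1+s\a)^{1/\a}X$, and $(1+s\a)^{1/\a}\le e^s$. So we can take $J=\lceil8e^s\rceil$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\paragraph{Submodels of bounded dimension.} For $K\ge1$, $\tilde\a,\tilde\gamma>0$ and $\tilde\mu\in\R$, define
$$\M=\Big\{\theta\in\Theta:\ \frac1K\le\frac\a{\tilde\a}\le K,\quad \a\Big|\ln\frac\gamma{\tilde\gamma}\Big|\le K,\quad\Big(\frac{|\mu-\tilde\mu|}\gamma\Big)^\a\le K\a\Big\}.$$

\begin{lemma}\label{doubling}
There is $N$, depending only on $K$, such that for every $\e>0$ each subset of $\M$ of $h$-diameter at most $\e$ is a union of $N$ sets of diameter at most $\e/2$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. The sum $D_1+\dots+D_4$ is bounded on $\M\times\M$. By Theorem \ref{dist} it is therefore at most $C\e$ on the given subset. Split the subset into classes on which $A(\a)$ varies by at most $\eta\e$. In each class let $\a_1$ be the index of one member, and split further so that $B_{\a_1}(\beta)$ and $\a_1\ln\gamma$ vary by at most $\eta\e$. By \eqref{AB} this needs at most $C\eta^{-3}$ cells.

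Take two members of one cell and translate them to the same centre. By \eqref{upper} their distance is at most $C\eta\e$, as we see by first changing both indices to $\a_1$. Choose $\eta$ so that this is at most $\e/8$.

In a given cell, pick $\theta_*$ for which $|\mu_*-\tilde\mu|$ is at least half of the supremum of $|\mu-\tilde\mu|$. Let $d$ be the supremum of $|\mu-\mu_*|$ over the cell. Then $d\le3|\mu_*-\tilde\mu|$, so $(d/\gamma_*)^{\a_*}\le9K\a_*$. Also $H_{\theta_*}(d)\le\e+\e/8$. Three applications of Lemma \ref{shift}(c) give $H_{\theta_*}(d/J^3)\le\e/4$. Divide $[\mu_*-d,\mu_*+d]$ into $2J^3$ equal intervals, and split the cell according to the interval containing $\mu$. Each part has diameter at most $\e/8+\e/4+\e/8$.
\end{proof}

\paragraph{An estimator at a fixed confidence level.} We need the robust tests of Le Cam and Birg\'e in the following form \cite{Birge2}. For any two distinct laws $P_0,P_1$ and any $l$, there is a test based on $l$ i.i.d.\ observations of a law $P$ such that, for $i=0,1$,
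\begin{equation}\label{test}
h(P,P_i)\le\tfrac14h(P_0,P_1)\quad\Longrightarrow\quad \Pr(\text{the test picks }P_{1-i})\le e^{-l\,h^2(P_0,P_1)/4}.
\end{equation}
The procedure below uses $m\ge404$ observations and $l=\lfloor(m-4)/2\rfloor$. The universal constants $K_0\le K$ are fixed in the proof of Lemma \ref{base}. The last step is the T-estimator of \cite{Birge1}.

\textbf{Procedure 1:}
\begin{enumerate}
\item Put $\tilde\gamma=|X_1-X_2|$. Let $\tilde\a$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $1/\big|\ln|X_1-X_2|-\ln|X_3-X_4|\big|$.
\item Put $j=2\vee\big(l\wedge\lfloor e^{1/(4K_0\tilde\a)}\rfloor\big)$. Among $X_5,\ldots,X_{j+4}$ find the two closest observations, and let $\tilde\mu$ be the smaller of them.
\item Choose a maximal subset $\mathcal N$ of $\M$ whose mutual distances exceed $l^{-1/2}$.
\item Using the last $l$ observations, test every pair in $\mathcal N$. The score of $\vartheta\in\mathcal N$ is its largest distance from a point that beats it, or zero if there is none. Let $\check\theta$ minimize the score.
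\end{enumerate}
If $m<404$, or if a step is undefined, put $\check\theta=(2,0,1,0)$. The set $\mathcal N$ is finite by Lemma \ref{doubling}. After the data are standardized by $\tilde\mu$ and $\tilde\gamma$, only countably many sets $\M$ occur, so all choices can be made measurably.

\begin{lemma}\label{base}
There is a universal $C_0$ such that $P_\theta\big(h(\check\theta,\theta)<C_0/\sqrt m\big)\ge0.95$ for all $m\ge1$ and $\theta\in\Theta$.
\end{lemma}

\begin{proof}
We may assume $m\ge404$, $\gamma=1$ and $\mu=0$.

\emph{Step 1.} The law of $V=\a\ln|X_1-X_2|$ depends only on $\a$, and does so continuously. By \eqref{cms} it tends to the law of $\ln2+G$ as $\a\to0$. These laws therefore lie in a weakly compact family of laws without atoms. The same is true for the difference of two independent copies of $V$. So there is a universal $K_0$ such that, with probability at least $0.99$,
$$K_0^{-1}\le\a/\tilde\a\le K_0,\qquad\a|\ln\tilde\gamma|\le K_0 .$$
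We condition on $X_1,\ldots,X_4$ and assume these inequalities.

\emph{Step 2.} We show that, for $K$ large, with probability at least $0.98$ some member of $\M$ is within $C/\sqrt l$ of $\theta$.

If $j<200$, then $j<l$, and hence $\a\ge c$. The standard stable laws with $\a\ge c$ form a tight family. So $|\tilde\mu|\le C$ with probability at least $0.98$, and then $\theta\in\M$.

Let $j\ge200$. Then $\a\ln j\le1/4$, and in particular $\a<1/2$. Put $\tau=\ln(j/40)$, and define $d$ by $2c_\a d^{-\a}=\tau$. By \eqref{conc},
\begin{equation}\label{pair}
P(|X|\le d)\ge\frac{20}j,\qquad Q(\lambda d)\vee H^2(\lambda d)\le\frac{C\lambda^{1/4}}j\quad\text{for }\lambda\ge1 .
\end{equation}
Thus, with probability at least $0.99$, two of the $j$ observations fall in $[-d,d]$.

Let $x_*$ be the mode and let $s\ge4d$. By unimodality, the density is at most $2Q(s)/s$ at all points whose distance from $x_*$ is at least $s/2$. For independent observations $X,X'$ this gives
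$$P\big(s<|X-x_*|\le2s,\ |X-X'|\le2d\big)\le\frac{16\,d\,Q(s)^2}s\le\frac C{j^2}\sqrt{\frac ds}.$$
Sum over all ordered pairs and over $s=2^i\lambda d$, $i\ge0$, where $\lambda$ is a large universal constant. With probability at least $0.99$, every pair of observations at distance at most $2d$ lies within $\lambda d$ of $x_*$.

When both events occur, the pair in $[-d,d]$ shows that $|x_*|\le(\lambda+1)d$. The closest pair then gives $|\tilde\mu|\le(2\lambda+1)d$. There are now two cases.
\begin{itemize}
\item If $j=l$, then $H^2(\tilde\mu)\le C/l$ by \eqref{pair}. The translate of $P_\theta$ with centre $\tilde\mu$ is the required member of $\M$.
\item If $j<l$, then $\tau\ge c\ln(j+1)\ge c/\a$. Hence $|\tilde\mu|^\a\le(2\lambda+1)/\tau\le C\a$, and $\theta$ itself belongs to $\M$.
\end{itemize}

\emph{Step 3.} Condition also on the observations of Step 2, and assume its conclusion. With $\eta=l^{-1/2}$, there is $\vartheta_0\in\mathcal N$ such that $h(\theta,\vartheta_0)\le C_2\eta$, where $C_2\ge1$ is universal. By Lemma \ref{doubling}, a ball of radius $x\eta$, $x\ge1$, contains at most $(4x)^{\log_2N}$ points of $\mathcal N$. Let $x\ge4C_2$. By \eqref{test}, the probability that $\vartheta_0$ is beaten by a point at distance more than $x\eta$ is at most
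$$\sum_{i\ge0}(2^{i+3}x)^{\log_2N}\exp[-4^{i-1}x^2].$$
This is below $0.01$ for a universal $x$. Outside this event the score of $\vartheta_0$ is at most $x\eta$, and so is the score of $\check\theta$. If the two points differ, one of them beats the other. Therefore $h(\check\theta,\vartheta_0)\le x\eta$, and the lemma follows.
\end{proof}

\paragraph{All confidence levels at once.} We finish with two standard devices: a majority vote over blocks \cite{NY,HS}, and the intersection of confidence sets of different levels \cite{Lepski,DLLO}.

\textbf{Procedure 2:}
\begin{enumerate}
\item For each $k=1,\ldots,n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, and apply Procedure 1 to each block.
\item Let $\mathcal C_k$ be the set of $\vartheta\in\Theta$ that are at distance less than $C_0\sqrt{2k/n}$ from more than half of these $k$ estimates.
\item Find the smallest $k$ for which $\mathcal C_k\cap\dots\cap\mathcal C_n\ne\emptyset$. Let $\hat\theta$ be the first point of a fixed dense sequence in $\Theta$ that belongs to this intersection.
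\end{enumerate}
The sets $\mathcal C_k$ are open in $\Theta$ and $\mathcal C_n\ne\emptyset$, so $\hat\theta$ is well defined and measurable. Two majorities have a common member. Hence the diameter of $\mathcal C_k$ is at most $2C_0\sqrt{2k/n}$.

Fix $\theta$ and put $\zeta=\sum_ih^2(P_i,P_\theta)$. Compare the law of each block with that of an i.i.d.\ sample from $P_\theta$. The average of the $k$ total variation distances is at most $\sqrt{2\zeta/k}$, which is at most $0.05$ for $k\ge800\zeta$. For such $k$, Lemma \ref{base} shows that the independent block estimates are at distance less than $C_0\sqrt{2k/n}$ from $\theta$ with average probability at least $0.9$. Hoeffding's inequality gives $\Pr(\theta\notin\mathcal C_k)\le e^{-k/4}$.

Let $k_0=\lceil800\zeta+4\ln(5/p)\rceil$. If $k_0>n$, the assertion of the theorem follows from $h\le1$. Otherwise, with probability at least $1-5e^{-k_0/4}\ge1-p$, we have $\theta\in\mathcal C_{k_0}\cap\dots\cap\mathcal C_n$. Then $\hat\theta$ and $\theta$ both belong to $\mathcal C_{k_0}$, and $h^2(\hat\theta,\theta)\le8C_0^2k_0/n$. Theorem \ref{main} is proved.\qed

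\section{Applications of Theorem \ref{main}}\label{sec:app}

\paragraph{Exact confidence intervals.} In this section the sample is i.i.d.\ from $P_\theta$. Let $\Phi$ be a continuous real function on $\Theta$, for example one of the parameters, a quantile or a tail probability. Its local modulus, a pointwise version of the modulus of Donoho and Liu \cite{DL}, is
$$\omega_\Phi(\theta,\e)=\sup\{|\Phi(\theta')-\Phi(\theta)|:\ h(\theta,\theta')\le\e\}.$$
Put $\e_n=\sqrt{\ln(2/p)/n}$. Let $\hat I_\Phi$ be the smallest closed interval that contains $\Phi(\vartheta)$ for all $\vartheta$ with $h(\vartheta,\hat\theta)<2\sqrt{C_*}\,\e_n$.

\begin{theorem}\label{ci}
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta$, $n\ge1$ and $p\in(0,1)$, the following holds with probability at least $1-p$, simultaneously for all $\Phi$: the interval $\hat I_\Phi$ contains $\Phi(\theta)$ and has length at most $2\omega_\Phi(\theta,3\sqrt{C_*}\,\e_n)$.
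\item[(b)] Let $p\le1/16$ and $n\ge\ln(2/p)$. Let $\hat I$ be any confidence interval for $\Phi$ with coverage at least $1-p$ throughout $\Theta$. Then, for every $\theta$ and every $w<\omega_\Phi(\theta,\e_n/4)$, the length of $\hat I$ exceeds $w$ with $P_\theta$-probability greater than $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{dev} and the triangle inequality. Part (b) is Le Cam's two-point argument. Choose $\theta'$ with $h=h(\theta,\theta')\le\e_n/4$ and $|\Phi(\theta')-\Phi(\theta)|>w$. If the assertion fails, then $P_\theta(\Phi(\theta')\in\hat I)\le2p$, while $P_{\theta'}(\Phi(\theta')\notin\hat I)\le p$. The two error probabilities of any test add up to at least $\frac12(1-h^2)^{2n}$. Hence
$$3p\ge\tfrac12e^{-4nh^2}\ge\tfrac12(p/2)^{1/4},$$
which is false for $p\le1/16$.
\end{proof}

\paragraph{The lengths of the intervals.} Theorem \ref{dist} allows us to evaluate the moduli of the parameters.

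\begin{theorem}\label{moduli}
There are universal $\e_0,c_1>0$ such that, for all $\theta\in\Theta$ and $0<\e\le\e_0$,
\begin{align*}
\omega_\a(\theta,\e)&\asymp\a\Big(\e\sqrt{v_2(2-\a)}+\e^2\ln\frac1\e\Big),\\
\omega_\beta(\theta,\e)&\asymp1\wedge\frac{\e\sqrt{v_\a((2-\a)(1-|\beta|))}+\e^2\Lambda_\a(\e^2)}{2-\a},\\
\omega_{\ln\gamma}(\theta,\e)&\asymp\e/\a .
\end{align*}
Moreover, $\omega_\mu(\theta,\e)\asymp\gamma\e$ if $\a\ge1/2$, and
$$\omega_\mu(\theta,\e)=\gamma\big(2\ln(1/\e)+O(1)\big)^{-1/\a}\qquad\text{if }\a\ln(1/\e)\le c_1 .$$
\end{theorem}

\begin{proof}
By Theorem \ref{dist}, the modulus of each parameter lies between the largest changes allowed by $D_i\le c\e$ and by $D_i\le C\e$, where $D_i$ is the corresponding term. This settles $\ln\gamma$. Together with Lemma \ref{shift}(a),(b) and the monotonicity of $H_\theta$, it also settles $\mu$.

The other two terms are of order $x/\sqrt{v(a+x)}$. For $D_1$ we take $v=v_2$, $a=2-\a$ and $x=|\a'/\a-1|$, and only $x\le1/2$ matters. For $D_2$ we take $v=v_\a$, $a=(2-\a)(1-|\beta|)$ and $x=(2-\a)|\beta-\beta'|$, using $1-\beta\beta'\asymp1-|\beta|+|\beta-\beta'|$. All $x\in[0,1/2]$ are attained in the first case, and all $x\in[0,2-\a]$ in the second.

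By \eqref{slow}, $v(a+x)\asymp v(a)+v(x)$. The function $x^2/v(x)$ grows at least linearly, and by \eqref{slow} it is of order $\e^2$ at $x=v(\e^2)$. So the threshold for $x$ is of order $\e\sqrt{v(a)}+v(\e^2)$. This gives the first two formulas. At $\a=2$ the parameter $\beta$ is not identifiable, and the second formula reads $\omega_\beta\asymp1$.
\end{proof}

Theorems \ref{ci} and \ref{moduli} answer the second question of the Introduction. They answer the first as well. For every $\e_1\in(0,1]$ and every stable law,
$$n\ge C\e_1^{-2}\ln(2/p)\quad\Longrightarrow\quad P_\theta\big(|\hat\a-\a|>\e_1\a\big)\le p .$$
By Theorem \ref{ci}(b), this order of $n$ cannot be reduced for small $\e_1$ and $p$.

\section{Comparison of the rates}

Fix $p\le1/16$ and let $n$ be large. The table lists the optimal errors given by Theorems \ref{ci} and \ref{moduli}. The single estimator $\hat\theta$ attains all of them.

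\begin{center}
\begin{tabular}{lll}
\toprule
Parameter & Range & Order of the error\\
\midrule
$\a$ & $\a\le1$ & $\a/\sqrt n$\\
$\a$ & $1\le\a\le2-\ln n/n$ & $\sqrt{(2-\a)L(2-\a)/n}$\\
$\a$ & $\a\ge2-\ln n/n$ & $\ln n/n$\\
$\beta$ & $|\beta|=1$, fixed $\a<1$ & $1/n$\\
$\beta$ & $|\beta|=1$, $\a=1$ & $\ln\ln n/n$\\
$\beta$ & $|\beta|=1$, fixed $\a\in(1,2)$ & $(\ln n)^{\a-1}/n$\\
$\ln\gamma$ & all laws & $1/(\a\sqrt n)$\\
$\mu$ & $\a\ge1/2$ & $\gamma/\sqrt n$\\
$\mu$ & $\a\ln n\le c$ & $\gamma(\ln n+O(1))^{-1/\a}$\\
\bottomrule
\end{tabular}
\end{center}

The second row agrees with the Fisher information computed in \cite{NS,Matsui1}, and the third shows where that information stops describing the error. The first row shows that a lower bound $\underline\a$ is not needed: in absolute terms, a small stability parameter is easier to estimate than a moderate one.

For $c/\ln n<\a<1/2$ we have not given a closed form for the error in $\mu$, although Theorem \ref{ci} covers this range too. We have also not evaluated $C_*$, which a numerical use of the intervals would require, and we do not claim that $\hat\theta$ has the smallest asymptotic variance.

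\end{document}
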